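# Efficiency under Equal-Sized Bundles: Barriers to Improving on Nash Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of indivisible goods to additive agents who must each receive exactly $k$ items. In this model, maximizing the Nash welfare gives a Pareto optimal allocation that is only approximately envy-free up to one flip (EFF1), with a factor that tends to $1/2$ as $k$ grows. We ask whether a better welfare function, or a better algorithm, can avoid losing a constant factor.

We prove two negative answers. First, the exact guarantee of the Nash welfare is $k/(2k-2)$, and no strictly monotone welfare function has a better guarantee for all its maximizers. Second, for every sufficiently large constant $k$, it is PPAD-hard to find a Pareto optimal allocation that is $0.999$-EFF1, or $0.999$-EF1. This holds even when the values are integers bounded by a constant, and even when efficiency is required only against trades between two agents. For such values and this weaker efficiency requirement, the factor $k/(2k-2)$ is attainable in polynomial time. The reduction also shows that finding a Pareto optimal and $0.998$-envy-free lottery in a one-sided matching market is PPAD-hard.

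## 1 Introduction

A central aim in the fair division of indivisible goods is to combine fairness with efficiency. For additive valuations and unrestricted bundles, this can be done in two ways. A maximizer of the Nash welfare is Pareto optimal (PO) and envy-free up to one good (EF1) [Caragiannis et al., 2019]. An EF1 and PO allocation can also be computed in time polynomial in the input size and the largest value [Barman et al., 2018].

Many applications, such as drafting teams, require all bundles to have the same size $k$. For this model, Bogomolnaia et al. [2024] proposed *envy-freeness up to one flip* (EFF1), under which one exchange of items between two bundles must suffice to remove envy. Mancho, Markakis and Protopapas [2025] measured three efficient rules against this criterion. The utilitarian and leximin rules guarantee only $O(1/k)$-EFF1. The maximum Nash welfare (MNW) rule guarantees $1/2$-EFF1, and no more than $\frac{k+1}{2k-1}$-EFF1.

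This comparison does not explain where the remaining loss comes from. The MNW rule also loses a factor of $1/2$ for EF1 [Cookson et al., 2025], although equal-sized allocations that are exactly EF1 and PO are now known to exist [Cookson, Shah and Verma, 2026]. One may therefore suspect that the Nash welfare is the wrong tool for this model, which leads to our question.

> *Is the constant loss specific to the Nash welfare, or is it shared by every welfare function, and even by every polynomial-time method of selecting an efficient allocation?*

### 1.1 Contribution

All our results concern non-negative additive valuations. We call an allocation *pairwise PO* if no two agents can obtain a Pareto improvement by trading with each other.

- **Welfare functions.** In Section 3 we show that the exact guarantee of MNW is $\frac{k}{2k-2}$-EFF1, for all $n,k\ge2$. No strictly monotone ranking of value vectors guarantees more for all its maximizers, even if it is asymmetric or discontinuous. For polynomially bounded integer values, this factor can be reached in polynomial time together with pairwise PO.

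- **Algorithms.** Our main result, in Section 4, is that finding a pairwise PO and $0.999$-EFF1 allocation is PPAD-hard. The same holds for $0.999$-EF1. The bundle size is any sufficiently large constant and the values are bounded by a constant, while the number of agents grows. In particular, finding an equal-sized allocation that is PO and exactly EFF1, or PO and exactly EF1, is PPAD-hard. Without the size constraint, EF1 and PO can be achieved in polynomial time on the same instances.

- **Lotteries.** In Section 5 we apply the construction to one-sided matching markets. Finding a $0.998$-envy-free lottery that is PO, even up to a small additive constant, is PPAD-hard.

We have not optimized the constants in the reduction, and our lower bound on $k$ is very large.

### 1.2 Further related work

Section 3 builds on Mancho et al. [2025]. The exchange inequality in Theorem 3.1 follows their analysis and those of Caragiannis et al. [2019] and Cookson et al. [2025]. The instances of Theorem 3.3 generalize their tight example. Without constraints, MNW is the only welfarist rule that guarantees EF1 [Yuen and Suksompong, 2023], and Celine et al. [2026] extend this characterization to weaker criteria.

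For equal-sized bundles, polynomial-time algorithms for EF1 and PO are known for two agents [Shoshan et al., 2023], and for two agent types or personalized bivalued valuations [Kawase and Mahara, 2026]. The last result allows two distinct values per agent, whereas our hard instances use five. Shah [2027] proves that EF1 with fractional Pareto optimality is PPAD-complete in two other models, namely chores and goods with copies. Chores can be encoded as goods with equal-sized bundles by adding dummy items and shifting all values, but the shift preserves neither EF1 nor multiplicative guarantees.

The closest hardness result for goods is due to Tröbst and Vazirani [2024]. They show that finding an exactly envy-free and PO lottery in the matching markets of Hylland and Zeckhauser [1979] is PPAD-hard. Their proof recovers a market equilibrium with inverse-polynomial accuracy and applies the theorem of Chen et al. [2022]. Braverman et al. [2026, Open Problem 1] ask whether hardness survives a constant relaxation of the two properties. Theorem 5.1 shows that it does, for the relaxation defined in Section 5.

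We reduce from the Pure-Circuit problem of Deligkas et al. [2022]. Our gadget imitates an income effect that is standard in hardness proofs for markets: a buyer who pays more for one good has less to spend on another [Chen and Teng, 2009; Deligkas et al., 2024]. Our solutions come with neither prices nor budgets, so we have to produce this effect from envy and bilateral trades alone.

## 2 Preliminaries

There are $n\geq2$ agents and $kn$ items, where $k\ge2$. Agent $i$ has a non-negative additive valuation $v_i$. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ partitions the items into bundles of size $k$. A *flip* exchanges an item $a\in A_i$ with an item $b\in A_j$. It is *rational* for $i$ if $v_i(b)>v_i(a)$.

**Definition 2.1.** Let $\gamma\in[0,1]$. An allocation is $\gamma$-EF, $\gamma$-EF1 or $\gamma$-EFF1 if the corresponding condition holds whenever $v_i(A_i)<v_i(A_j)$.

- $\gamma$-EF: $v_i(A_i)\ge\gamma\, v_i(A_j)$.
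- $\gamma$-EF1: $v_i(A_i)\ge\gamma\, v_i(A_j\setminus b)$ for some $b\in A_j$.
- $\gamma$-EFF1: $v_i(A_i\cup b\setminus a)\ge\gamma\, v_i(A_j\cup a\setminus b)$ for some rational flip $(a,b)$.

We omit $\gamma$ when it equals $1$.

**Definition 2.2.** A *Pareto improvement* of an allocation is another allocation in which no agent is worse off and some agent is better off. An allocation is *PO* if it has no Pareto improvement. It is *pairwise PO* if it has no Pareto improvement that changes only two bundles.

**Definition 2.3.** A *welfarist rule* is given by a complete and transitive ranking of $\mathbb R^n_{\ge0}$, possibly with ties, in which every vector is strictly above the vectors it Pareto dominates. The rule *selects* the allocations whose vector $(v_1(A_1),\dots,v_n(A_n))$ is ranked highest. It *guarantees* $\gamma$-EFF1 if every selected allocation in every instance is $\gamma$-EFF1.

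The utilitarian and leximin rules are welfarist. So is MNW, which uses the *Nash order*: compare first the number of positive entries, and then their product.

We need the following existence theorem only to show that our hard instances have solutions.

**Theorem 2.4** (Cookson, Shah and Verma [2026]). *For non-negative additive valuations, there is an allocation into equal-sized bundles that is EF1 and PO among such allocations.*

An instance of **Pure-Circuit** consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution labels the nodes with $0$, $1$ or $\bot$ so that the following conditions hold.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

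**Theorem 2.5** (Deligkas et al. [2022]). *Pure-Circuit is PPAD-complete.*

We may assume that each node is an input of at most one gate. Indeed, a node that feeds several gates can feed a binary tree of PURIFY gates instead, with one leaf for each use. If the node is labeled $0$ or $1$, all leaves carry the same label. Hence a solution of the new instance restricts to a solution of the original one.

## 3 Welfarist rules

We first determine the guarantee of the Nash welfare. Local optimality is enough for this.

**Theorem 3.1.** *If no flip improves an allocation in the Nash order, then the allocation is $\frac{k}{2k-2}$-EFF1. In particular, MNW guarantees $\frac{k}{2k-2}$-EFF1.*

*Proof.* Suppose that $i$ envies $j$, and write $V_i=v_i(A_i)$ and $V_j=v_j(A_j)$. Let $a$ be the item of $A_i$ that $i$ values least. Let $B=\{b\in A_j: v_i(b)>v_i(a)\}$, which is non-empty because $i$ envies $j$. For $b\in B$ put $d_b=v_i(b)-v_i(a)$, and let $d=\max_{b\in B}d_b$. We claim that

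$$\sum_{b\in B}d_b\le V_i+d. \tag{1}$$

This is clear if $|B|=1$, so let $|B|\ge2$. Every $b\in B$ has $v_j(b)>0$, since otherwise the flip $(a,b)$ is a Pareto improvement. Agent $j$ therefore keeps a positive value after any such flip. It follows that $V_i>0$, since otherwise the flip would increase the number of agents with positive value.

Local optimality now gives $(V_i+d_b)(V_j-v_j(b))\le V_iV_j$, and hence

$$d_bV_j\le (V_i+d_b)\,v_j(b)\le(V_i+d)\,v_j(b).$$

Summing over $B$ and dividing by $V_j$ proves (1).

We also have $v_i(A_j)\le k\,v_i(a)+\sum_{b\in B}d_b\le V_i+\sum_{b\in B}d_b$. Flip $a$ with an item that attains $d$. Agent $i$ then has value $V_i+d$. By (1) and $|B|\le k$, her value for the other bundle is at most

$$V_i+\min\{V_i,(k-1)d\}\le V_i+\frac{k-2}{k}V_i+\frac2k(k-1)d=\frac{2k-2}{k}(V_i+d).\qquad\square$$

Local search turns this into an algorithm. The proof is in Appendix A.

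**Corollary 3.2.** *If all values are integers in $[0,V]$, an allocation that is pairwise PO and $\frac{k}{2k-2}$-EFF1 can be found in time polynomial in $n$, $k$ and $V$.*

Next we show that changing the welfare function does not help.

**Theorem 3.3.** *For all $n,k\ge2$, no welfarist rule guarantees $\gamma$-EFF1 with $\gamma>\frac{k}{2k-2}$.*

*Proof.* Fix a rule and consider the vectors

$$z(t)=(t,\;2k-1-t,\;k,\dots,k),\qquad t=0,1,\dots,2k-1.$$

Let $z(x)$ be ranked highest among them, and put $y=2k-1-x$. One of $x,y$ is at least $k$. By exchanging the roles of agents $1$ and $2$ if necessary, assume that $x\ge k$, so that $y\le k-1$.

Create $k$ high items and $k$ low items with the following values.

| | high item | low item |
|---|---|---|
| $v_1$ | $x/k$ | $x/k-1$ |
| $v_2$ | $y/k+1$ | $y/k$ |

Every other agent has $k$ private items, each worth $1$ to her. All remaining values are $0$.

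An agent who lacks one of her private items can obtain it by a flip that harms nobody. Thus every PO allocation gives the private items to their owners. If agent $1$ then receives $h$ high items, the value vector is $z(x-k+h)$. Since selected allocations are PO, the choice of $x$ implies that the allocation with $h=k$ is selected.

In this allocation, agent $2$ values her own bundle at $y$ and that of agent $1$ at $y+k$. After any flip between them, the ratio of these values is

$$\frac{y+1}{y+k-1}\le\frac{k}{2k-2}.\qquad\square$$

## 4 Approximate fairness and efficiency are PPAD-hard

An algorithm may use much more information than the value vector. We now show that a constant loss remains unavoidable in polynomial time, unless all of PPAD can be solved in polynomial time.

**Theorem 4.1.** *Fix any $k\ge10^{16}$. It is PPAD-hard to find an allocation that is pairwise PO and $0.999$-EFF1, and also one that is pairwise PO and $0.999$-EF1. This holds even for instances in which*

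1. *all values are integers in $[0,10^7]$, and each agent uses at most five distinct values;*
2. *some allocation is simultaneously EFF1, EF1 and PO.*

The rest of this section proves the theorem.

### 4.1 The construction

Fix a Pure-Circuit instance in which each node is an input of at most one gate. We use the constants

$$D=10^5,\qquad \eta=1/D,\qquad R=0.8D,\qquad K=150D.$$

**Colors and relays.** There is one *color* for each node, together with some auxiliary colors. A *relay* $(c;p,s)$ has an input color $c$, a primary output $p$ and a secondary output $s$. Below, each $*$ denotes a new color that is used nowhere else.

- A NOR gate with inputs $x,y$ and output $z$ gives the relays $(x;z,*)$ and $(y;z,*)$.
- A PURIFY gate with input $x$ and outputs $y,z$ gives a new color $x'$ and the relays $(x;x',*)$ and $(x';y,z)$.

Each color is the input of at most one relay and an output of one or two relays. A secondary output is an output of only one relay.

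**Agents.** Every relay has one *witness*, $R$ *readers* and $K$ *writers*. The *writers of a color* are the writers of the relays that have it as an output. Let $n'$ be the total number of relay agents. We add $(D-1)n'$ *bankers*, so that $n=Dn'$.

**Items.** We measure quantities in *units* of $k$ items, so every bundle has size one unit. There are two kinds of items.

- *Coins.* There is one unit of coins of each color. We add plain coins to bring the total to $n'$ units.
- *Bulk items.* Every relay has $K+1$ units of its own *filler*. We add *junk* so that there are $n$ units of items overall.

**Values.** An agent values a coin at $D$ times her *rate* for it. The agents of a relay $(c;p,s)$ have the following rates and values.

| Role | Rates different from $1$ | Value of one item of the relay's filler |
|---|---|---|
| witness | $1.1$ for color $c$ | $1/2$ |
| reader | $4.5$ for color $c$ | $2$ |
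| writer | $31$ for color $p$, and $6$ for color $s$ | $64$ |

All other rates are $1$, and all other values of bulk items are $0$. In particular, a banker only counts coins. Doubling all values gives integers as in part 1 of Theorem 4.1. For fixed $k$, the numbers of agents and items are linear in the size of the circuit.

**Reading an allocation.** The *cash* of an agent is $D$ times the number of units of coins she holds. Her cash in a given color is defined in the same way. Each color thus has total cash $D$, and the average cash per agent is $1$.

Let $U_i(j)=v_i(A_j)/k$. This is the cash of $j$ weighted by the rates of $i$, plus the filler value of $i$ times the number of units of her filler in $A_j$.

For a relay agent $i$, let $f_i\le1$ be the number of units of her relay's filler that she holds. She is *full* if $f_i\ge1-3\eta$. Her other bulk items, which are worthless to her, are *spare*. A color is

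- *taken* if the agents who are not its writers hold at most $\eta$ cash in it in total;
- *free* if the agents with rate $1$ for it hold more than $\eta$ cash in it in total.

No color is both taken and free. We label a node $0$ if its color is taken, $1$ if it is free, and $\bot$ otherwise.

A relay is meant to negate its input. If the input is taken, the readers are poor and envy any full writer. No writer can then be full, and a writer who is not full would trade her coins for filler. If the input is free, the witness ends up with both filler and coins. The writers have almost no room for more filler than the witness holds, so they must be compensated in coins, and together they exhaust the outputs.

### 4.2 Consequences of fairness and efficiency

Single items matter very little in these instances, so we can dispense with flips.

**Lemma 4.2.** *In the constructed instance, every allocation that is $0.999$-EFF1 or $0.999$-EF1 is $0.998$-EF.*

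*Proof.* No item is worth more than $31D$. Either assumption therefore gives, for all $i,j$,

$$U_i(i)\ge0.999\,U_i(j)-62D/k\ge 0.999\,U_i(j)-0.001.$$

Some agent has cash at least $1$, and all rates are at least $1$. Hence $\max_jU_i(j)\ge1$, and so $U_i(i)\ge0.998\max_jU_i(j)$. $\square$

**Lemma 4.3.** *In a $0.998$-EF allocation, every agent $i$ has $U_i(i)\ge0.998$ and cash at most $1.01$. Consequently, every agent holds at least $1-2\eta$ units of bulk items, and a relay agent who is not full holds more than $\eta$ units of spare items.*

*Proof.* Let $\mu\ge1$ be the largest cash of any agent. Comparing with that agent gives $U_i(i)\ge0.998\mu$ for all $i$. In particular, each of the $(1-\eta)n$ bankers has cash at least $0.998\mu$. The total cash is $n$, so $\mu\le 1/(0.998(1-\eta))<1.01$. Coins therefore occupy less than $2\eta$ units of any bundle, which gives the remaining claims. $\square$

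The next lemma is the only place where the reduction uses efficiency.

**Lemma 4.4.** *In a $0.998$-EF and pairwise PO allocation, every relay $(c;p,s)$ has the following properties.*

1. *If $s$ is not taken, each of the relay's writers has at most $\eta$ cash outside colors $p$ and $s$.*
2. *If $p$ is not taken, each of the relay's writers has at most $\eta$ cash in color $s$.*
3. *If $c$ is free, the witness has at most $\eta$ cash outside color $c$.*
4. *Each of the relay's writers with more than $\eta$ cash is full.*
5. *If the witness has more than $\eta$ cash in color $c$, she is full.*

*Proof.* Consider the following trades between a buyer from the relay and a seller. All of them preserve bundle sizes.

| | Buyer | Seller | Buyer gives | Seller gives |
|---|---|---|---|---|
| (a) | writer | not a writer of $s$ | 5 coins outside $p,s$ | 1 coin of color $s$ and 4 bulk items |
| (b) | writer | not a writer of $p$ | 5 coins of color $s$ | 1 coin of color $p$ and 4 bulk items |
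| (c) | witness | has rate 1 for $c$ | 1 coin outside $c$ | 1 coin of color $c$ |
| (d) | writer | reader or witness of the relay | 1 coin and $D/2-1$ spare items | $D/2$ filler items |
| (e) | witness | reader of the relay | 1 coin of color $c$ and $9D/4-1$ spare items | $9D/4$ filler items |
| (f) | writer or witness | outside the relay | 1 spare item | 1 filler item |

Each trade is a Pareto improvement, as the following lower bounds on the gains show.

| | Gain of the buyer | Gain of the seller |
|---|---|---|
| (a) | $6D-5D=D$ | $5D-4.5D-4\cdot64>0$ |
| (b) | $31D-30D=D$ | $5D-4.5D-4\cdot64>0$ |
| (c) | $1.1D-D=D/10$ | $D-D=0$ |
| (d) | $32D-31D=D$ | $D-2\cdot D/2=0$ |
| (e) | $9D/8-1.1D=D/40$ | $4.5D-2\cdot9D/4=0$ |
| (f) | $1/2$ | $0$ |

It remains to show that some trade is available whenever a property fails. Cash above $\eta$ corresponds to more than $k/D^2\ge10D$ coins, and every agent has at least four bulk items by Lemma 4.3. Thus a failure of property 1, 2 or 3 makes trade (a), (b) or (c) available, respectively.

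Suppose that property 4 or 5 fails, and let the offending agent be the buyer. She has a suitable coin. By Lemma 4.3, she also has more than $\eta k\ge10D$ spare items.

The relay's writers hold at most $K$ of the $K+1$ units of filler. If the buyer is a writer, at least one unit therefore lies with the sellers of (d) and (f). If she is the witness $w$, at least $1-f_w>\eta$ units lie with the sellers of (e) and (f).

If an agent outside the relay holds any of this filler, trade (f) is available. Otherwise, more than $\eta k$ filler items are spread over at most $R+1\le D$ sellers. One of them holds more than $k/D^2\ge10D$ filler items, so (d) or (e) is available. $\square$

### 4.3 The behavior of a relay

Throughout this subsection, the allocation is $0.998$-EF and has the five properties of Lemma 4.4. We fix a relay $(c;p,s)$.

**Lemma 4.5.** *If $c$ is taken, every writer of the relay has cash at most $\eta$.*

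*Proof.* Suppose that a writer $j$ has more cash. By property 4, she is full. We show that the relay's agents then need more filler than exists.

Let $i$ be a reader. Her cash is at most $1.01$, and at most $\eta$ of it is in color $c$. Comparing her with $j$ gives

$$2f_i+1.01+3.5\eta\ \ge\ U_i(i)\ \ge\ 0.998\cdot2(1-3\eta).$$

Hence $f_i\ge0.49$.

Now let $i$ be a writer. If she is not full, her cash is at most $\eta$ by property 4, and

$$64f_i+31\eta\ \ge\ U_i(i)\ \ge\ 0.998\cdot64(1-3\eta).$$

Hence $f_i\ge0.998-4\eta$. This bound also holds if she is full.

Together, the readers and writers hold at least

$$0.49R+(0.998-4\eta)K=K+0.392D-0.3D-600>K+1$$

units of filler, a contradiction. $\square$

**Lemma 4.6.** *If $c$ is free, both $p$ and $s$ are taken.*

*Proof.* Let $w$ be the witness, and let $m$ be her cash in color $c$. Property 3 and Lemma 4.3 give

$$1.1m+\eta+\tfrac12\ \ge\ U_w(w)\ \ge\ 0.998.$$

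Thus $m\ge0.45$, and $w$ is full by property 5. Every writer $i$ of the relay therefore satisfies

$$U_i(i)\ \ge\ 0.998\,\bigl(64(1-3\eta)+0.45\bigr)\ >\ 64.3.$$

Filler contributes at most $64$ to this value, because $f_i\le1$. Summed over the $K$ writers, coins must contribute more than $0.3K=45D$.

Colors $p$ and $s$ contribute at most $31D+6D=37D$. If $s$ were not taken, the other coins would contribute at most $\eta K=150$ by property 1, which is too little. Hence $s$ is taken.

All writers of $s$ belong to this relay, so one of them has cash at least $(D-\eta)/K>\eta$ in color $s$. By property 2, $p$ is taken as well. $\square$

**Lemma 4.7.** *If every writer of a color has at most $\eta$ cash in it, that color is free.*

*Proof.* The color has at most $2K$ writers, who hold at most $300$ cash in it. At most $R+1$ other agents have a rate different from $1$ for it, and they hold at most $1.01(R+1)<0.81D$. The agents with rate $1$ hold the rest, which is at least $0.19D-300>\eta$. $\square$

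Finally, the instance has solutions that meet the exact requirements. This follows from Theorem 2.4, and the proof is in Appendix B.

**Lemma 4.8.** *The constructed instance has an allocation that is EFF1, EF1 and PO.*

*Proof of Theorem 4.1.* Part 1 holds by construction, and part 2 is Lemma 4.8. Take a pairwise PO allocation that is $0.999$-EFF1 or $0.999$-EF1. By Lemmas 4.2 and 4.4, the assumptions of this subsection hold. We check that the labeling of Section 4.1 satisfies every gate.

**Case 1: a NOR gate with inputs $x,y$ and output $z$.** If some input is free, then $z$ is taken by Lemma 4.6. If both inputs are taken, Lemma 4.5 applies to both relays, and $z$ is free by Lemma 4.7. These are the two NOR conditions.

**Case 2: a PURIFY gate with input $x$ and outputs $y,z$.** If $x$ is free, then $x'$ is taken by Lemma 4.6, so $y$ and $z$ are free by Lemmas 4.5 and 4.7. If $x$ is taken, the same lemmas show that $x'$ is free and that $y$ and $z$ are taken.

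It remains to show that one output is always labeled $0$ or $1$. Suppose that $y$ is not taken. By property 2 for the relay $(x';y,z)$, every writer of $z$ has at most $\eta$ cash in $z$. Then $z$ is free by Lemma 4.7.

The labeling is thus a solution of the Pure-Circuit instance, and it can be read from the allocation in polynomial time. Theorem 2.5 completes the proof. $\square$

**Remark 4.9.** The number of flips enters only through Lemma 4.2. If $t$ flips are allowed, the error term there becomes $62Dt/k$, which is below $0.001$ for $t\le k/10^{10}$. The hardness therefore persists when an agent may exchange a small constant fraction of her bundle before making the comparison.

## 5 Lotteries in matching markets

A *one-sided matching market* has $n$ agents, $n$ goods and utilities $u_{ig}\in[0,1]$. A *lottery* is a doubly stochastic matrix $X$, and agent $i$ values row $j$ at $u_i(X_j)=\sum_gu_{ig}X_{jg}$. The lottery is $\gamma$-EF if $u_i(X_i)\ge\gamma\,u_i(X_j)$ for all $i,j$. We call it *$\varepsilon$-PO* if no other lottery leaves every agent at least as well off and raises some agent's utility by more than $\varepsilon$.

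The lottery that maximizes the Nash welfare is $1/2$-EF [Tröbst and Vazirani, 2024], and finding an exactly EF and PO lottery is in PPAD [Caragiannis et al., 2024]. Our construction gives hardness at a constant distance from exactness.

**Theorem 5.1.** *For $\varepsilon=10^{-14}$, it is PPAD-hard to find a lottery that is $\varepsilon$-PO and $0.998$-EF. The same holds if $0.998$-EF is replaced by the condition that $u_i(X_i)\ge u_i(X_j)-\varepsilon$ for all $i,j$.*

*Proof.* In Section 4.1, every type of item has an integer number of units. Turn each unit into one good, whose utility is the value of an item of that type divided by $31D$. A lottery assigns one unit to each agent, now in arbitrary real proportions. We keep all the earlier terminology, with $U_i(j)=31D\,u_i(X_j)$.

As before, $\max_jU_i(j)\ge1$. Since $31D\varepsilon<0.002$, the additive condition implies $0.998$-EF. It therefore suffices to prove the first statement.

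Lemma 4.3, Lemmas 4.5–4.7 and the verification of the gates do not use integrality. We only need to show that an $\varepsilon$-PO and $0.998$-EF lottery has the five properties of Lemma 4.4. A buyer may now perform fractional multiples of the trades (a)–(f) with several sellers at once, and no seller loses.

Suppose that property 1, 2 or 3 fails. The buyer has more than $\eta^2$ units of the coins she pays with. The sellers together have more than $\eta^2$ units of the color she wants, and each has enough bulk items by Lemma 4.3. She can thus buy $\eta^2/5$ units. Her value $U_i(i)$ rises by at least $(D/10)\,\eta^2/5=\eta/50$.

Suppose that property 4 or 5 fails. As in Lemma 4.4, the sellers have more than $\eta$ units of filler. The buyer has more than $\eta$ units of spare items and more than $\eta^2$ units of suitable coins. One unit of filler costs at most $2/D$ units of coins, so she can buy $\eta/2$ units. Her gain per unit is smallest in trade (e), where it is $(D/40)/(9D/4)=1/90$. Her value $U_i(i)$ rises by at least $\eta/180$.

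In both cases her utility rises by at least $\eta/(180\cdot31D)>10^{-14}$, contradicting $\varepsilon$-PO. $\square$

The theorem does not cover weaker relaxations of PO that only exclude improvements in which every agent gains.

## 6 Conclusions

With equal-sized bundles, the Nash welfare has the best EFF1 guarantee of any welfarist rule. For large bundles, some constant loss is also unavoidable for polynomial-time algorithms that return efficient allocations, unless PPAD is tractable.

Three questions remain. For bounded values, large $k$ and pairwise PO, the factor $k/(2k-2)$ is tractable and $0.999$ is PPAD-hard, and we do not know where the transition lies. Our algorithm gives only pairwise PO, so we also leave open whether $1/2$-EFF1 and full PO can be reached together in polynomial time. Finally, every allocation is EFF1 when $k=2$ [Bogomolnaia et al., 2024]. It would be interesting to find the smallest $k$ for which EFF1 with PO is hard.

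## References

- S. Barman, S. K. Krishnamurthy and R. Vaish. 2018. Finding fair and efficient allocations. *EC*.
- A. Bogomolnaia, A. Baklanov and E. Victorova. 2024. Teams formation: Efficiency and approximate fairness. Working paper.
- M. Braverman, J. Liu, E. Xue and C. Zhou. 2026. Hardness of approximate Hylland–Zeckhauser equilibria. arXiv:2606.00951.
- I. Caragiannis, K. A. Hansen and N. Rathi. 2024. On the complexity of Pareto-optimal and envy-free lotteries. *AAMAS*.
- I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. 2019. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*.
- K. F. Celine, W. Suksompong and N. Teh. 2026. Characterizing maximum Nash welfare: Envy-freeness and proportionality. arXiv:2610.36712.
- T. Chen, X. Chen, B. Peng and M. Yannakakis. 2022. Computational hardness of the Hylland–Zeckhauser scheme. *SODA*.
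- X. Chen and S.-H. Teng. 2009. Spending is not easier than trading: On the computational equivalence of Fisher and Arrow–Debreu equilibria. *ISAAC*.
- B. Cookson, S. Ebadian and N. Shah. 2025. Constrained fair and efficient allocations. *AAAI*.
- Cookson, Shah and Verma. 2026. Theorem cited as reported in Section 1.4 of B. Cookson, J. de Raaij, M. Dupré la Tour and N. Shah, Balanced fair division, arXiv:2612.29275.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. 2022. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. 2024. Constant inapproximability for Fisher markets. *EC*.
- A. Hylland and R. Zeckhauser. 1979. The efficient allocation of individuals to positions. *Journal of Political Economy*.
- Y. Kawase and R. Mahara. 2026. Fair and efficient balanced allocation for indivisible goods. arXiv:2603.05956.
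- A. Mancho, E. Markakis and N. Protopapas. 2025. Fairness under equal-sized bundles: Impossibility results and approximation guarantees. arXiv:2507.20899.
- N. Shah. 2027. Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895.
- H. Shoshan, N. Hazon and E. Segal-Halevi. 2023. Efficient nearly-fair division with capacity constraints. *AAMAS*.
- T. Tröbst and V. V. Vazirani. 2024. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*.
- S. M. Yuen and W. Suksompong. 2023. Extending the characterization of maximum Nash welfare. *Economics Letters*.

## A Missing proof from Section 3

*Proof of Corollary 3.2.* We may assume that $V\ge1$. Start from any allocation. While two agents can redivide their $2k$ items so as to improve the allocation in the Nash order, let them do so. The final allocation is pairwise PO, and Theorem 3.1 applies to it.

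For a given pair, all attainable pairs of values can be found by dynamic programming over the $2k$ items. A state records how many items the first agent has received and the values of both agents. Each step therefore takes polynomial time.

The number of agents with positive value increases at most $n$ times. In any other step, the product of the pair's positive values increases. This product is an integer of size at most $(kV)^2$, so the product of all positive values grows by a factor of at least $1+(kV)^{-2}$. The latter product always lies in $[1,(kV)^n]$. Hence there are $O(n^2(kV)^2\log(kV))$ steps. $\square$

## B Missing proof from Section 4

*Proof of Lemma 4.8.* By Theorem 2.4, there is an EF1 and PO allocation. By Lemmas 4.2 and 4.3, each of its bundles contains a bulk item. We show that it is EFF1.

Suppose that $i$ envies $j$. Let $a$ be the item of $A_i$ that $i$ values least, and let $b$ be the item of $A_j$ that she values most. Then $v_i(a)<v_i(b)$.

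If $b$ is a coin, then $v_i(a)\le64\le v_i(b)/2$. Otherwise $b$ is an item of the filler of $i$'s relay. This filler has her smallest positive value, so $v_i(a)=0$. In both cases, EF1 gives

$$v_i(A_j)-v_i(A_i)\le v_i(b)\le2\bigl(v_i(b)-v_i(a)\bigr).$$

The rational flip $(a,b)$ therefore removes the envy. $\square$
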